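# A Short Proof of the Convergence and the Cone Property of the Dual Interior Primal Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual interior primal simplex (DIPS) method of Tamura, Takehara, Fukuda, Fujishige and Kojima solves a linear program by shrinking a ball inside the dual feasible region. We give a short proof of their main result. For a problem with full row rank and a nonzero right-hand side, the method, started from a basic ball of positive radius, reaches primal and dual optimal solutions monotonically in finitely many iterations. Moreover, the cone of its future primal steps avoids the interior of the cone of its past steps. Neither statement needs nondegeneracy. The two cones meet only at the origin if either of the two original nondegeneracy assumptions holds, or if each subproblem is solved by primal simplex pivots from the preceding basis.

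## 1. Introduction.

Let $A$ be an $m\times n$ matrix with columns $A_1,\dots,A_n$, and consider the linear programs

$$
\begin{array}{lll}
P & \text{maximize } c^Tx & \text{subject to } x\in X=\{x\in R^n \mid Ax=b,\ x\ge 0\},\\
D & \text{minimize } b^Ty & \text{subject to } y\in Y=\{y\in R^m \mid A^Ty\ge c\}.
\end{array}
$$

We make one standing assumption.

**Assumption 1** $\operatorname{rank}A=m$ and $b\ne0$.

The DIPS method of Tamura, Takehara, Fukuda, Fujishige and Kojima [11] grew out of the gravitational method of Murty [10] and Chang and Murty [6]. It starts from a ball of positive radius in $Y$ that is *basic*, meaning that the constraints it touches include a feasible basis of $P$. It solves the problem formed by the touched constraints alone. It then contracts the ball toward the solution until another constraint blocks it, and repeats. This produces centers $y^k$ and basic feasible solutions $x^k$. The main result of [11] is that

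(a) $c^Tx^k$ never decreases and $b^Ty^k$ strictly decreases, so that the duality gap strictly decreases;

(b) optimal solutions of $P$ and $D$ are reached after finitely many iterations;

(c) at each stage, the cone spanned by the remaining steps $x^{k+1}-x^k$ avoids the interior of the cone spanned by the steps already taken. Under primal and dual nondegeneracy, the steps are improving edges and the two cones meet only at the origin.

We prove all three statements, including each of the relations (2.6)–(2.12) of [11]. The proof is simpler in three places.

First, [11] obtains progress of the radius from two auxiliary theorems, one on search directions and one on the set of centers, and from a perturbation argument at the blocking constraint. We follow the clearances between the ball and the constraints instead. During a contraction they are convex combinations of two vectors with known signs, so progress can be read off.

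Second, the weak duality identity replaces the separate arguments for dual descent, for final optimality and for optimality in the parametric programs.

Third, [11] derives (c) from an equation at each breakpoint, a sign condition and two estimates. We use the fact that an affine function of one variable is monotone. The resulting statement covers the degenerate and nondegenerate cases at once.

The closest earlier work is on the parametric, or shadow vertex, simplex method of Gass and Saaty [9] and Borgwardt [5]. The connection is made in [11], as a consequence of its convergence analysis. The usual short finiteness proof for that method assumes that every pivot moves the parameter. For treatments of degeneracy, see Adler and Monteiro [1], Black, De Loera, Kafer and Sanità [2], and Black, Kafer and Sanità [3]. We use neither this theory nor a simulation of one method by the other.

Several ideas below are borrowed. Solving a problem on the tight constraints to secure a positive dual step goes back to Dantzig, Ford and Fulkerson [7]. The observation that a basis determines the next radius, and the use of perturbed objectives as separating functions, are in [11]. Comparing the optimality inequalities at two parameter values is a standard device in penalty methods; see Fiacco and McCormick [8]. Our contribution is the shorter derivation, together with the slightly stronger form of (c) that it yields.

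Section 2 proves (a) and (b), and Section 3 proves (c). Section 4 extends them to a start from any dual interior point and any primal feasible basis.

## 2. The DIPS Method and Its Convergence.

Let $e\in R^n$ be the vector of ones. For $y\in R^m$ and $r\ge0$, define the *clearance vector* and the *contact set* by

$$
s(y,r)=A^Ty-c-re,\qquad U(y,r)=\{j\mid s_j(y,r)=0\}.
$$

We call $(y,r)$ a *ball* if $s(y,r)\ge0$. When the columns of $A$ have unit length, as in [11], this says that the Euclidean ball with center $y$ and radius $r$ lies in $Y$. No proof below uses that normalization.

A *feasible basis* is a set $B$ of $m$ indices such that $A_B$ is invertible and $A_B^{-1}b\ge0$. A ball is *basic* if its contact set contains a feasible basis. Weak duality takes the form

$$
s(y,r)^Tx=b^Ty-(c+re)^Tx\qquad\text{whenever } Ax=b. \tag{2.1}
$$

We first recall where basic balls come from. A ball is *$\lambda$-maximal* if it has the largest radius among the balls with $b^Ty+r\le\lambda$. It is *proper* if it minimizes $b^Ty$ among the $\lambda$-maximal balls and has an inclusionwise maximal contact set among these minimizers. The next theorem is credited in [11] to [10] and [6]. It supplies starting balls and is not used afterwards.

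**Theorem 1** *Every proper $\lambda$-maximal ball is basic.*

*Proof.* Let $(y,r)$ be such a ball and $U=U(y,r)$. No $v$ satisfies $A_U^Tv\ge0$ and $b^Tv<0$, since a small move along $v$ would lower the center. By Farkas' lemma, $b$ is a nonnegative combination of columns of $A_U$. By Carathéodory's theorem, these columns can be taken linearly independent. They extend to a feasible basis inside $U$ provided that $\operatorname{rank}A_U=m$.

If the rank is smaller, take $v\ne0$ with $A_U^Tv=0$. Then $b^Tv=0$. Since $A^Tv\neq0$, we may choose the sign of $v$ so that some $A_j^Tv<0$. Moving $y$ along $v$ until a new clearance vanishes enlarges $U$, which contradicts properness. □

We now state the method. Its input is a basic ball $(y^1,r^1)$ with $r^1>0$. Write $s^k=s(y^k,r^k)$ and $U^k=U(y^k,r^k)$. Iteration $k$ has two steps.

**Step 1.** Choose any optimal basis $B^k$ of $P$ restricted to the columns in $U^k$. That is, $B^k\subseteq U^k$ is a feasible basis such that, with $z^k=(A_{B^k}^T)^{-1}c_{B^k}$ and $g^k=s(z^k,0)$,

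$$
g^k_j=0\quad(j\in B^k),\qquad g^k_j\ge0\quad(j\in U^k). \tag{2.2}
$$

Let $x^k\in X$ be its basic solution.

**Step 2.** Put $S(t)=(1-t)(y^k,r^k)+t(z^k,0)$. Let $t^k$ be the largest $t\in[0,1]$ for which $S(t)$ is a ball, and set $(y^{k+1},r^{k+1})=S(t^k)$. Stop if $t^k=1$.

As in [11], Step 1 relies on a standard fact: a linear program with a feasible basis and an objective bounded above has a feasible basis whose associated dual solution is feasible (see, for example, Bland [4]). This applies whenever $(y^k,r^k)$ is basic, because $b^Ty^k$ is an upper bound by (2.1). It is the only outside result needed from here on.

**Theorem 2** *From any basic ball of positive radius, the method is well defined and stops after finitely many iterations, say $M$, without repeating a basis. The points $x^M$ and $y^{M+1}$ are optimal for $P$ and $D$. For $1\le k\le M$, we have $A^Ty^k>c$ and*

$$
r^{k+1}<r^k,\qquad B^k\subseteq U^k\cap U^{k+1}, \tag{2.3}
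$$

$$
r^{k+1}=\min\{r\mid (y,r)\text{ is a ball with }B^k\subseteq U(y,r)\}, \tag{2.4}
$$

$$
b^Ty^{k+1}<b^Ty^k,\qquad\text{and}\qquad c^Tx^{k+1}\ge c^Tx^k\ \text{ if }k<M, \tag{2.5}
$$

$$
A_j^T(z^k-y^k)\ge-r^k\ \text{ for } j\in U^k,\ \text{ with equality for } j\in B^k. \tag{2.6}
$$

*Proof.* Suppose that $(y^k,r^k)$ is basic and $r^k>0$, so that $A^Ty^k>c$. The clearance vector of $S(t)$ is

$$
(1-t)s^k+t\,g^k. \tag{2.7}
$$

By (2.2), for all $t\in[0,1]$ it is zero on $B^k$ and nonnegative on $U^k$. Outside $U^k$ it is positive for small $t$. Hence $t^k>0$ and (2.3) holds. In particular, the next ball is basic, and its radius is positive unless the method stops.

A ball touching all of $B^k$ is determined by its radius, because $A_{B^k}$ is invertible. Such a ball of radius at most $r^k$ is therefore one of the $S(t)$, which gives (2.4). Thus $B^k$ determines $r^{k+1}$. Since the radii strictly decrease, no basis recurs, and the method stops with $r^{M+1}=0$.

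By (2.3), both $s^k$ and $s^{k+1}$ are orthogonal to $x^k$. So (2.1) gives

$$
b^Ty^l=c^Tx^k+r^l\,e^Tx^k\qquad(l=k,\ k+1). \tag{2.8}
$$

Here $e^Tx^k>0$ because $b\ne0$, and so $b^Ty^{k+1}<b^Ty^k$. For $k=M$ we get $b^Ty^{M+1}=c^Tx^M$, so both points are optimal. Next, $x^k$ is feasible for the subproblem that $x^{k+1}$ solves, which completes (2.5). Finally, (2.6) restates (2.2), since $A_j^T(z^k-y^k)=g^k_j-r^k$ for $j\in U^k$. □

## 3. The Cone Property in terms of Monotone Functions.

Consider a run of the method as in Theorem 2, and put $u^k=x^{k+1}-x^k$ for $1\le k<M$. For $1\le p<M$, define

$$
C_p=\operatorname{cone}\{u^k\mid 1\le k<p\},\qquad D_p=\operatorname{cone}\{u^k\mid p\le k<M\},
$$

where $C_1=\{0\}$. Both cones lie in $\ker A$. Their interiors in $R^n$ are empty, so we take interiors in $\ker A$, which gives the stronger statement. The following theorem contains Theorem 4 of [11].

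**Theorem 3** *For $1\le p<M$, every $u\in C_p\cap D_p$ satisfies $c^Tu=e^Tu=0$. The interior of $C_p$ is disjoint from $D_p$; in particular, it contains no $u^q$ with $q\ge p$.*

*Proof.* Put $\rho_k=r^k$ for all $k\le M$, or put $\rho_k=r^{k+1}$ for all $k\le M$. With either choice the $\rho_k$ strictly decrease, and $x^k$ maximizes $(c+\rho_ke)^Tx$ over $X$ by (2.1) and (2.8).

The affine function $\rho\mapsto(c+\rho e)^Tu^k$ is therefore nonnegative at $\rho_{k+1}$ and nonpositive at $\rho_k$. Hence it is nonnegative for all $\rho\le\rho_{k+1}$ and nonpositive for all $\rho\ge\rho_k$. Taking $\rho=\rho_p$ shows that $(c+\rho_pe)^Tu$ is nonnegative on $C_p$ and nonpositive on $D_p$. It thus vanishes on $C_p\cap D_p$ for two different values of $\rho_p$, which proves the first assertion.

By (2.5), $c^Tu\ge0$ on $C_p$. This function is not identically zero on $\ker A$, for otherwise $c=A^Tz$ for some $z$, which gives $z^1=z$, $g^1=0$ and $M=1$. It is therefore positive on the interior of $C_p$, and the second assertion follows. □

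The two nondegeneracy conditions of [11] (Assumptions 4 and 5 there) are the following.

**Assumption 2** (Dual Nondegeneracy). Each basic ball touches at most $m+1$ constraints.

**Assumption 3** (Primal Nondegeneracy). Each feasible basis $B$ has $A_B^{-1}b>0$.

Corollary 5 of [11] is the case of the next result in which both hold.

**Corollary 4** *Suppose that at least one of the following holds:*

(i) *each $B^{k+1}$ is computed from $B^k$ by primal simplex pivots;*

(ii) *Assumption 2;*

(iii) *Assumption 3.*

*Then $c^Tu^k>0$ for every nonzero step $u^k$. For $1\le p<M$, we have $C_p\cap D_p=\{0\}$, so no nonzero $u^q$ with $q\ge p$ lies in $C_p$. Under* (ii), *consecutive bases differ by one exchange, and each nonzero step joins adjacent vertices of $X$. Under* (iii), *every step is nonzero.*

*Proof.* Once the first assertion is known, $c^Tu$ is positive on $C_p\setminus\{0\}$, and Theorem 3 gives $C_p\cap D_p=\{0\}$. Under (i) the first assertion is immediate, because a primal simplex pivot that moves the solution strictly improves it.

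For the other cases, let $k<M$. Since $t^k<1$, some component $j$ of (2.7) is zero at $t^k$ and negative afterwards. Thus $j\in U^{k+1}$ and $g_j^k<0$. Also, $Au^k=0$ and (2.2) give

$$
c^Tu^k=-(g^k)^Tx^{k+1}=(g^{k+1})^Tx^k. \tag{3.1}
$$

Under (ii), $U^{k+1}=B^k\cup\{j\}$, so $c^Tu^k=-g^k_jx^{k+1}_j$. This is positive unless $x^{k+1}$ is supported on $B^k$, in which case $u^k=0$. The distinct bases $B^k$ and $B^{k+1}$ lie in a set of $m+1$ indices, so they differ by one exchange. The points of $X$ supported on that set form a face of dimension at most one, which gives the adjacency.

Under (iii), $x^k$ is positive on $B^k$, and $g^{k+1}$ is nonnegative there. If $c^Tu^k=0$, then (3.1) forces $g^{k+1}$ to vanish on $B^k$, so $z^{k+1}=z^k$. This contradicts $g^k_j<0\le g^{k+1}_j$. □

**Remark.** Under any of (i)–(iii), no two nonzero steps $u^k$ and $u^q$ with $k<q$ are parallel. Both improve the objective, so they would be positive multiples of each other and would lie in $C_q\cap D_q$. This property is attributed in [11] to N. Tomizawa. Condition (i) is the implementation suggested in [11], so for that implementation the property needs no nondegeneracy assumption.

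## 4. A Modification for Other Starting Points.

Let $y^1$ satisfy $A^Ty^1>c$, and let $B^1$ be any feasible basis. The modified method of [11] chooses a vector $d$ with

$$
d_j=A_j^Ty^1-c_j\quad(j\in B^1),\qquad 0<d_j<A_j^Ty^1-c_j\quad(j\notin B^1).
$$

It then runs Steps 1 and 2 from $(y^1,1)$ with the clearance vector $A^Ty-c-rd$. The initial contact set is exactly $B^1$, so this pair is a basic ball in the modified sense.

**Corollary 5** *Theorems 2 and 3 and Corollary 4 hold for the modified method, with $d$ in place of $e$ (also in the definitions used by Assumption 2) and with $A_j/d_j$ in place of $A_j$ in* (2.6).

*Proof.* Replace $A_j$, $c_j$ and $x_j$ by $A_j/d_j$, $c_j/d_j$ and $d_jx_j$. The ordinary clearances of the new problem are the modified clearances divided by the positive numbers $d_j$. The contact sets, feasible bases, points $z^k$ and objective values are unchanged. The modified run is therefore an ordinary run on the new problem. The change of variables is linear and invertible, so it preserves edges, cones and interiors. □

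## References

[1] Adler, I., and Monteiro, R.D.C. (1992), "A geometric view of parametric linear programming," *Algorithmica* 8: 161–176.

[2] Black, A.E., De Loera, J.A., Kafer, S., and Sanità, L. (2021), "On the Simplex method for 0/1 polytopes," arXiv:2111.14050.

[3] Black, A.E., Kafer, S., and Sanità, L. (2026), "Escaping degeneracy by following shadow edges," arXiv:2610.12130.

[4] Bland, R.G. (1977), "New finite pivoting rules for the simplex method," *Mathematics of Operations Research* 2: 103–107.

[5] Borgwardt, K.H. (1987), *The Simplex Method: A Probabilistic Analysis*, Springer, Berlin.

[6] Chang, S.Y., and Murty, K.G. (1989), "The steepest descent gravitational method for linear programming," *Discrete Applied Mathematics* 25: 211–239.

[7] Dantzig, G.B., Ford, L.R., and Fulkerson, D.R. (1956), "A primal-dual algorithm for linear programs," in *Linear Inequalities and Related Systems*, Princeton University Press, 171–181.

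[8] Fiacco, A.V., and McCormick, G.P. (1968), *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York.

[9] Gass, S., and Saaty, T. (1955), "The computational algorithm for the parametric objective function," *Naval Research Logistics Quarterly* 2: 39–45.

[10] Murty, K.G. (1986), "The gravitational method of linear programming," Technical Report No. 86-19, Department of Industrial and Operations Engineering, University of Michigan.

[11] Tamura, A., Takehara, H., Fukuda, K., Fujishige, S., and Kojima, M. (1987), "A dual interior primal simplex method for linear programming," Report No. 344, October 1987. Theorem and equation numbers cited from [11] refer to this version.
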